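# A short proof of the stability criterion for error bounds of conic subsmooth inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng characterized the stability of local error bounds for a quasi-subsmooth, locally Lipschitz function between Asplund spaces, ordered by a cone with nonempty interior: stability holds exactly when the origin is off the boundary of the subdifferential. We give a short proof whose only tool is the Hahn–Banach theorem. It applies in arbitrary normed spaces, for a proper closed convex cone with nonempty interior, to every function with closed epigraph that is w-quasi-subsmooth at the reference point. In the same setting, we show that linear perturbations suffice to detect instability, and we recover the known estimates of the error bound modulus.

**Mathematics Subject Classification.** 49J52, 49J53, 90C31, 90C25.

*Keywords and phrases:* Conic inequality; error bound; quasi-subsmoothness; Clarke tangent cone; oriented distance.

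## 1. Introduction

A function $f:X\to\mathbb R\cup\{+\infty\}$ on a normed space has a local error bound at $\bar x\in\operatorname{dom}(f)$ if, near $\bar x$, the distance from $x$ to $\{f\le f(\bar x)\}$ is at most a constant multiple of $[f(x)-f(\bar x)]_+$. Such estimates go back to Hoffman [5]. Since an arbitrarily small perturbation can destroy them, one asks when they are stable. This was studied by Luo and Tseng [8] for linear systems, by Ngai, Kruger and Théra [7, 9] for convex inequalities, and by Zheng and Wei [15] for quasi-subsmooth ones.

Let $Y$ be a normed space ordered by a closed convex cone $C$, so that $y_1\le_C y_2$ means $y_2-y_1\in C$. For $F:X\to Y^\bullet:=Y\cup\{\infty_Y\}$ and $\bar x\in\operatorname{dom}(F)$, consider the conic inequality
$$F(x)\le_C F(\bar x),\tag{CIE}$$
with solution set $S(F,\bar x,C)$. Its error bound modulus $\tau(F,\bar x,C)\in[0,+\infty]$ is the infimum of all $\tau>0$ such that
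$$d(x,S(F,\bar x,C))\le\tau\, d(F(x)-F(\bar x),-C)\quad\text{for all }x\text{ near }\bar x.\tag{1.1}$$
Perturbations are measured by
$$\|G-F\|_{\bar x}:=\limsup_{x\to\bar x}\frac{\|G(x)-F(x)-(G(\bar x)-F(\bar x))\|}{\|x-\bar x\|}.$$

The main theorem of Zheng and Ng [14, Thm. 4.7] assumes that $X,Y$ are Asplund spaces, that $\operatorname{int}(C)\ne\emptyset$, and that $F$ is quasi-subsmooth and locally Lipschitz near $\bar x$. It states that the modulus stays bounded under small perturbations within the class of w-quasi-subsmooth functions if and only if $0\notin\operatorname{bd}(\partial_CF(\bar x))$. It also gives two equivalent tests using special perturbations. The proof uses Ekeland's principle twice, fuzzy and limiting sum rules, the Krein–Smulian theorem, a subdifferential formula for suprema, and the uniform boundedness principle.

We prove all of these equivalences without those tools, and without the completeness, Asplund and Lipschitz assumptions. The proof attaches to $F$ a single number $\lambda(F)$, the rate of steepest descent of a scalarization of $F$, and rests on three facts about w-quasi-subsmooth functions:

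- $\lambda$ is 1-Lipschitz with respect to $\|\cdot\|_{\bar x}$;
- $\lambda(F)=0$ exactly when $0\in\operatorname{bd}(\partial_CF(\bar x))$;
- $\tau(F,\bar x,C)\le1/|\lambda(F)|$, with equality when $\lambda(F)>0$.

Necessity is then immediate: if $\lambda(F)=0$, a small perturbation makes $\lambda$ small and positive, and hence makes the modulus large.

Several ingredients come from earlier work. The scalarization is the oriented distance of Hiriart-Urruty [4], which Boţ and Csetnek [1] applied to error bounds for convex conic inequalities. For the rate of steepest descent, see Demyanov [3]. For a scalar convex function $f$, our $\lambda$ equals $\inf_{\|h\|=1}f'(\bar x,h)$. Wei, Théra and Yao [11, 12] characterized stability in that case by the nonvanishing of this number, and our deduction of sufficiency follows their pattern. Their necessity proof in [12], like that of Kruger, López and Théra [6], uses Ekeland's principle.

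The case $\lambda<0$ adapts Robinson's idea [10] of moving towards a Slater point. It is also close to work of Zheng [13], whose abstract reports that a Slater condition for the Clarke tangent derivative implies stable metric subregularity, with a converse for composite-convex functions. We claim no novelty for the principle that a strictly feasible tangent direction yields an error bound.

Section 2 contains two elementary lemmas, and Section 3 establishes the three facts above and a sum rule. The main theorem is Theorem 4.1. Theorems 4.2 and 4.3, which are not needed for it, treat linear perturbations and quantitative estimates.

## 2. Preliminaries

Throughout, $X$ and $Y$ are nonzero real normed spaces, and $C\subset Y$ is a closed convex cone with $C\ne Y$ and $\operatorname{int}(C)\neq\emptyset$. Open balls are written $B(x,r)$, and $B_{X^*}$ is the closed unit ball of $X^*$. Closures and interiors refer to the norm, and $\operatorname{bd}(A):=\operatorname{cl}(A)\setminus\operatorname{int}(A)$. We set
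$$C^+:=\{y^*\in Y^*:\langle y^*,c\rangle\ge0\ \ \forall c\in C\},\qquad \mathcal I_{C^+}:=\{y^*\in C^+:\|y^*\|=1\},$$
$$\gamma_C:=\sup\{r>0: B(y,r)\subset C\text{ for some }y\text{ with }\|y\|=1\}>0.$$
Real functions on $Y$ are given the value $+\infty$ at $\infty_Y$. In the definition of $\|G-F\|_{\bar x}$, the numerator is $0$ if $F(x)=G(x)=\infty_Y$, and $+\infty$ if exactly one of them is $\infty_Y$.

All the notions we use are invariant under translations. **In the proofs, and in Sections 2 and 3, we therefore take $\bar x=0$ and assume that all functions $X\to Y^\bullet$ vanish at $0$.** We then write $S(F)$, $\tau(F)$ and $\partial_CF$ for short. The notation $f(x)\le g(x)+o(\|x\|)$ means that, for each $\varepsilon>0$, one has $f(x)\le g(x)+\varepsilon\|x\|$ for all $x$ near $0$.

Let $\operatorname{epi}_C(F):=\{(x,z)\in X\times Y:F(x)\le_Cz\}$, and let $T_F$ be its Clarke tangent cone at $(0,0)$ (*cf.* [2]). Thus $(u,v)\in T_F$ if and only if, whenever $(x_n,z_n)\to(0,0)$ in $\operatorname{epi}_C(F)$ and $t_n\to0^+$, there exist $(u_n,v_n)\to(u,v)$ with
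$$F(x_n+t_nu_n)\le_C z_n+t_nv_n.\tag{2.1}$$
Applying this definition twice shows that the cone $T_F$ is closed under addition, and so is convex. The coderivative and subdifferential of [14] at the reference point are
$$D_e^*F(y^*):=\{x^*\in X^*:\langle x^*,u\rangle\le\langle y^*,v\rangle\ \ \forall(u,v)\in T_F\},\qquad \partial_CF:=\bigcup_{y^*\in\mathcal I_{C^+}}D_e^*F(y^*).$$

Since $C\neq Y$, the set $\mathcal I_{C^+}$ is nonempty. We use the oriented distance to $-C$ in its dual form:
$$\Delta(v):=\sup\{\langle y^*,v\rangle:y^*\in\mathcal I_{C^+}\}.$$

**Lemma 2.1.** *The following statements hold.*

(i) *$\Delta$ is sublinear, 1-Lipschitz and increasing for $\le_C$, and $d(v,-C)=\max\{\Delta(v),0\}$ for all $v\in Y$.*

(ii) *If $\|y\|=1$ and $B(y,r)\subset C$, then $\Delta(v)+rt\le\Delta(v+ty)\le\Delta(v)+t$ for all $v\in Y$ and $t\ge0$.*

(iii) *If $y^*\in Y^*$ and $y^*\le\Delta$, then $y^*\in C^+$ and $\gamma_C\le\|y^*\|\le1$.*

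*Proof.* (i) Only the distance formula needs proof. For $c\in C$ we have $\Delta(v)\le\Delta(v+c)\le\|v+c\|$, so $\Delta(v)\le d(v,-C)$. If $v\notin-C$, separating $B(v,d(v,-C))$ from $-C$ gives $y^*\in\mathcal I_{C^+}$ with $\langle y^*,v\rangle\ge d(v,-C)$.

(ii) Every $y^*\in\mathcal I_{C^+}$ is nonnegative on $B(y,r)$, so $r\le\langle y^*,y\rangle\le1$.

(iii) Since $\Delta\le\|\cdot\|$ on $Y$ and $\Delta\le0$ on $-C$, we have $\|y^*\|\le1$ and $y^*\in C^+$. For any $y,r$ as in (ii), $\|y^*\|\ge\langle y^*,y\rangle\ge-\Delta(-y)\ge r$. □

The next lemma, a form of the classical sandwich theorem, replaces all subdifferential calculus.

**Lemma 2.2.** *Let $F:X\to Y^\bullet$, and let $p:X\to\mathbb R$ and $q:Y\to\mathbb R$ be continuous and sublinear. Suppose that one of the following holds:*

(a) *$p(u)+q(v)\ge0$ for all $(u,v)\in T_F$;*

(b) *$q$ is increasing for $\le_C$, and $0\le p(x)+q(F(x))+o(\|x\|)$.*

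*Then there exist $x^*\in X^*$ and $y^*\in Y^*$ with $-x^*\le p$, $y^*\le q$ and $x^*\in D_e^*F(y^*)$.*

*Proof.* First, (b) implies (a). Given $(u,v)\in T_F$, apply (2.1) with $(x_n,z_n)=(0,0)$. For each $\varepsilon>0$ and all large $n$,
$$0\le p(t_nu_n)+q(F(t_nu_n))+\varepsilon t_n\|u_n\|\le t_n\big(p(u_n)+q(v_n)+\varepsilon\|u_n\|\big).$$
Divide by $t_n$, let $n\to\infty$, and then let $\varepsilon\to0$.

Now assume (a). Put $P(u,v):=p(u)+q(v)$ and $s(z):=\inf_{w\in T_F}P(z+w)$ for $z\in X\times Y$. Then $-P(-z)\le s(z)\le P(z)$, and $s$ is sublinear because $T_F$ is a convex cone. By the Hahn–Banach theorem there is a linear $\ell\le s$. It is continuous because $\ell\le P$. It is nonnegative on $T_F$ because $\ell(-w)\le s(-w)\le0$ for $w\in T_F$. Writing $\ell(u,v)=-\langle x^*,u\rangle+\langle y^*,v\rangle$ gives the conclusion. □

A linear functional dominated by a linear functional equals it. Hence $x^*=-p$ in Lemma 2.2 when $p$ is linear, and $y^*=q$ when $q$ is linear.

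## 3. Quasi-subsmooth vector-valued functions

Following [14, Def. 3.2], $F$ is *w-quasi-subsmooth* at $\bar x=0$ if for all $\varepsilon,M>0$ there is $\delta>0$ such that
$$\langle x^*,x\rangle\le\langle y^*,F(x)\rangle+\varepsilon\|x\|\tag{3.1}$$
whenever $\|x\|<\delta$, $y^*\in\mathcal I_{C^+}$ and $x^*\in D_e^*F(y^*)\cap MB_{X^*}$. Let $\mathcal{QS}^w_{\bar x}$ be the class of such functions with closed epigraph.

Quasi-subsmoothness requires the corresponding inequality uniformly at all base points near $\bar x$, and so is a stronger property. The class $\mathcal{QS}^w_{\bar x}$ also contains every $C$-convex function with closed epigraph that is finite at $\bar x$. Indeed, in that case $\operatorname{epi}_C(F)\subset T_F$, so (3.1) holds with $\varepsilon=0$.

By homogeneity, every $F\in\mathcal{QS}^w_{\bar x}$ satisfies
$$y^*\in C^+\setminus\{0\},\ \ x^*\in D_e^*F(y^*)\quad\Longrightarrow\quad\langle x^*,x\rangle\le\langle y^*,F(x)\rangle+o(\|x\|).\tag{3.2}$$

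For an arbitrary $F$, define
$$\lambda(F):=\liminf_{x\to0,\ x\ne0}\frac{\Delta(F(x))}{\|x\|}\in[-\infty,+\infty].$$
Since $\Delta$ is 1-Lipschitz,
$$\lambda(F)-\|G-F\|_{\bar x}\le\lambda(G)\le\lambda(F)+\|G-F\|_{\bar x}\quad\text{whenever }\|G-F\|_{\bar x}<+\infty.\tag{3.3}$$

The sign of $\lambda(F)$ locates the origin relative to $\partial_CF$. The implication (d)⇒(a) below is the argument of [14, Thm. 4.1].

**Proposition 3.1.** *For $F\in\mathcal{QS}^w_{\bar x}$ and $m\in[0,+\infty)$, the following statements are equivalent:*

(a) *$\lambda(F)\ge m$;*

(b) *$\langle x^*,x\rangle\le\Delta(F(x))+o(\|x\|)$ for each $x^*\in mB_{X^*}$;*

(c) *$mB_{X^*}\subset\partial_CF$;*

(d) *$mB_{X^*}\subset\operatorname{cl}(\partial_CF)$.*

*Consequently, $0\in\operatorname{bd}(\partial_CF)$ if and only if $\lambda(F)=0$.*

*Proof.* The implications (a)⇒(b) and (c)⇒(d) are clear.

(b)⇒(c). Let $x^*\in mB_{X^*}$. Lemma 2.2(b), with $p=-x^*$ and $q=\Delta$, gives $y^*\le\Delta$ such that $x^*\in D_e^*F(y^*)$. In the same way we get $y_0^*\le\Delta$ such that $0\in D_e^*F(y_0^*)$. Hence $x^*\in D_e^*F(y^*+ty_0^*)$ for all $t\ge0$. By Lemma 2.1(iii), $y^*,y_0^*\in C^+$, $\|y^*\|\le1$ and $y_0^*\ne0$. Thus $y^*+ty_0^*\in\mathcal I_{C^+}$ for some $t\ge0$, and $x^*\in\partial_CF$.

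(d)⇒(a). Given $\varepsilon>0$, take $\delta$ from (3.1) with $M=m+1$. For $\|x\|<\delta$, the inequality $\langle x^*,x\rangle\le\Delta(F(x))+\varepsilon\|x\|$ holds for all $x^*\in\partial_CF\cap MB_{X^*}$. By (d), it extends to all $x^*\in mB_{X^*}$. Taking the supremum over these $x^*$ gives $\lambda(F)\ge m-\varepsilon$.

Finally, the case $m=0$ shows that $0\in\operatorname{cl}(\partial_CF)$ if and only if $\lambda(F)\ge0$. The case $m>0$ shows that $0\in\operatorname{int}(\partial_CF)$ if and only if $\lambda(F)>0$. □

Next we relate $\lambda$ to the modulus, with the convention $1/\infty=0$. When $\lambda<0$, a single tangent step reaches the solution set, which is why no variational principle is needed.

**Proposition 3.2.** *Let $G:X\to Y^\bullet$.*

(i) *If $\lambda(G)>0$, then $0$ is isolated in $S(G)$ and $\tau(G)=1/\lambda(G)$.*

(ii) *If $\lambda(G)<0$ and $G\in\mathcal{QS}^w_{\bar x}$, then $\tau(G)\le1/|\lambda(G)|$.*

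*Proof.* (i) We have $\Delta(G(x))>0$ for all small $x\ne0$, so $0$ is isolated in $S(G)$. Near $0$, inequality (1.1) therefore reads $\|x\|\le\tau\Delta(G(x))$, and the formula follows.

(ii) Let $0<k<|\lambda(G)|$. We claim that $k\|u\|+\Delta(v)<0$ for some $(u,v)\in T_G$. Otherwise, Lemma 2.2(a) gives $x^*\in D_e^*G(y^*)$ with $\|x^*\|\le k$ and $y^*\le\Delta$. By Lemma 2.1(iii) and (3.2),
$$-k\|x\|\le\langle x^*,x\rangle\le\Delta(G(x))+o(\|x\|),$$
contradicting $\lambda(G)<-k$. This proves the claim. After rescaling $(u,v)$, we may assume that
$$k\|u\|<1\quad\text{and}\quad\Delta(v)<-1.$$

Suppose that $\tau(G)>1/k$. Then there are $x_n\to0$ and $z_n\in G(x_n)+C$ with
$$\|z_n\|<t_n:=k\,d(x_n,S(G))\le k\|x_n\|\to0.$$
Choose $(u_n,v_n)\to(u,v)$ as in (2.1). For large $n$,
$$\Delta(G(x_n+t_nu_n))\le\Delta(z_n+t_nv_n)\le t_n(1+\Delta(v_n))<0,$$
so $x_n+t_nu_n\in S(G)$. Hence $t_n=k\,d(x_n,S(G))\le kt_n\|u_n\|<t_n$ for large $n$, which is absurd. Thus $\tau(G)\le1/k$, and we let $k\to|\lambda(G)|$. □

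It remains to check that the special perturbations in the main theorem are admissible.

**Proposition 3.3.** *Let $F\in\mathcal{QS}^w_{\bar x}$, let $y\in C$ with $\|y\|=1$, and let $p:X\to\mathbb R$ be continuous and sublinear. Then $G:=F+p(\cdot)y\in\mathcal{QS}^w_{\bar x}$.*

*Proof.* The homeomorphism $(x,z)\mapsto(x,z+p(x)y)$ maps $\operatorname{epi}_C(F)$ onto $\operatorname{epi}_C(G)$, so the latter is closed.

Let $(u,v)\in T_F$, let $(x_n,z_n)\to(0,0)$ in $\operatorname{epi}_C(G)$, and let $t_n\to0^+$. By (2.1), there are $(u_n,v_n)\to(u,v)$ with $F(x_n+t_nu_n)\le_Cz_n-p(x_n)y+t_nv_n$. Since $p$ is sublinear and $y\in C$,
$$G(x_n+t_nu_n)\le_Cz_n+t_n(v_n+p(u_n)y).$$
Hence $(u,v+p(u)y)\in T_G$.

Now let $y^*\in\mathcal I_{C^+}$ and $x^*\in D_e^*G(y^*)\cap MB_{X^*}$, and put $a:=\langle y^*,y\rangle\in[0,1]$. By the previous paragraph,
$$ap(u)-\langle x^*,u\rangle+\langle y^*,v\rangle\ge0\quad\forall(u,v)\in T_F.$$
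Lemma 2.2(a), applied to $ap-x^*$ and $y^*$, gives $z^*\in D_e^*F(y^*)$ with $x^*-z^*\le ap$. In particular $\|z^*\|\le M+K$, where $K:=\sup_{\|x\|\le1}p(x)$. Take $\delta$ from (3.1) for $F$, $\varepsilon$ and $M+K$; it does not depend on $x^*$ or $y^*$. For $\|x\|<\delta$,
$$\langle x^*,x\rangle\le\langle z^*,x\rangle+ap(x)\le\langle y^*,G(x)\rangle+\varepsilon\|x\|.\qquad\square$$

## 4. Main results

The following theorem contains [14, Thm. 4.7]. Its statements (i)–(iv) are the same, and its hypotheses are weaker.

**Theorem 4.1.** *Let $X,Y$ be nonzero normed spaces, let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior, and let $F\in\mathcal{QS}^w_{\bar x}$. Then the following statements are equivalent:*

(i) *$0\notin\operatorname{bd}(\partial_CF(\bar x))$.*

(ii) *There exist $L,\delta>0$ such that $\tau(G,\bar x,C)\le L$ for all $G\in\mathcal{QS}^w_{\bar x}$ with $\|G-F\|_{\bar x}<\delta$.*

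(iii) *For every $y\in\operatorname{int}(C)$ with $\|y\|=1$, there exist $L,\delta>0$ such that*
$$\tau\big(F+\varepsilon(\|\cdot-\bar x\|+\langle x^*,\cdot\rangle)y,\bar x,C\big)\le L\quad\forall(\varepsilon,x^*)\in[0,\delta)\times B_{X^*}.\tag{4.1}$$

(iv) *Inequality (4.1) holds for some $y\in\operatorname{int}(C)$ with $\|y\|=1$ and some $L,\delta>0$.*

*Proof.* By Proposition 3.1, statement (i) means that $\lambda(F)\ne0$.

(i)⇒(ii). Choose $\delta>0$ with $2\delta\le|\lambda(F)|$. If $G\in\mathcal{QS}^w_{\bar x}$ and $\|G-F\|_{\bar x}<\delta$, then $|\lambda(G)|\ge\delta$ by (3.3). Proposition 3.2 gives $\tau(G)\le1/\delta$.

(ii)⇒(iii). The function $G$ appearing in (4.1) belongs to $\mathcal{QS}^w_{\bar x}$ by Proposition 3.3, and $\|G-F\|_{\bar x}\le2\varepsilon$.

(iii)⇒(iv) is trivial.

(iv)⇒(i). Suppose that $\lambda(F)=0$, and choose $r>0$ with $B(y,r)\subset C$. For $\varepsilon>0$, let $G:=F+\varepsilon\|\cdot\|y$. Lemma 2.1(ii) gives $0<r\varepsilon\le\lambda(G)\le\varepsilon$, so $\tau(G)\ge1/\varepsilon$ by Proposition 3.2(i). For small $\varepsilon$, this contradicts (4.1) with $x^*=0$. □

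**Remark.** By Proposition 3.1, the conditions $0\in\operatorname{int}(\partial_CF(\bar x))$ and $0\in\operatorname{int}(\operatorname{cl}(\partial_CF(\bar x)))$, both used in [14], are equivalent for $F\in\mathcal{QS}^w_{\bar x}$. Each says that $\lambda(F)>0$. This in turn says that $F$ has an error bound with $\bar x$ an isolated solution, and by (3.3) that property is stable. This recovers [14, Thm. 4.2].

In [14, Thm. 4.8], linear perturbations are shown to suffice when $F$ is $C$-convex and bounded above near $\bar x$. Neither assumption is needed in the class $\mathcal{QS}^w_{\bar x}$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, statements (i)–(iv) are also equivalent to the following one:*

(v) *There exist $y\in\operatorname{int}(C)$ with $\|y\|=1$ and $L,\delta>0$ such that*
$$\tau(F+\varepsilon\langle x^*,\cdot\rangle y,\bar x,C)\le L\quad\forall(\varepsilon,x^*)\in[0,\delta)\times B_{X^*}.$$

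*If $F$ is $C$-convex, they are also equivalent to (ii) restricted to $C$-convex $G$.*

*Proof.* By Proposition 3.3, (ii) implies (v). If $F$ is $C$-convex, so are its linear perturbations, and the restricted form of (ii) already implies (v). It remains to prove (v)⇒(i).

Suppose that (v) holds and $\lambda(F)=0$. Then
$$0\le\Delta(F(x))+o(\|x\|).\tag{4.2}$$
Fix $r>0$ with $B(y,r)\subset C$, and fix $\varepsilon\in(0,\delta)$ with $2\varepsilon L<1$. Let $x^*\in B_{X^*}$ and $G:=F+\varepsilon\langle x^*,\cdot\rangle y$.

If $s\in S(G)$ and $\langle x^*,s\rangle\ge0$, Lemma 2.1(ii) gives $\Delta(F(s))+r\varepsilon\langle x^*,s\rangle\le\Delta(G(s))\le0$. By (4.2), it follows that $\langle x^*,s\rangle\le o(\|s\|)$ on $S(G)$. Since $0\in S(G)$, only points $s$ with $\|s\|\le2\|x\|$ matter in computing $d(x,S(G))$. From $\langle x^*,x\rangle\le\|x-s\|+\langle x^*,s\rangle$ we therefore obtain
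$$\langle x^*,x\rangle\le d(x,S(G))+o(\|x\|).$$
Now $\tau(G)<1/(2\varepsilon)$. Hence, on the half-space $\langle x^*,x\rangle\ge0$, Lemma 2.1(i) and (4.2) give
$$2\varepsilon\langle x^*,x\rangle\le d(G(x),-C)+o(\|x\|)\le\Delta(F(x))+\varepsilon\langle x^*,x\rangle+o(\|x\|).$$
Thus $\varepsilon\langle x^*,x\rangle\le\Delta(F(x))+o(\|x\|)$ on that half-space, and by (4.2) also on its complement. As $x^*\in B_{X^*}$ was arbitrary, Proposition 3.1 gives $\lambda(F)\ge\varepsilon$, a contradiction. □

Finally, we recover the estimates of [14, Thms. 4.1 and 4.4] with the same constants. Each of the three alternative hypotheses in [14, Thm. 4.4] implies $G\in\mathcal{QS}^w_{\bar x}$, so part (ii) below covers all of them.

**Theorem 4.3.** *Let $X,Y,C$ be as in Theorem 4.1, let $F,G:X\to Y^\bullet$ be finite at $\bar x$, and put $\rho:=\|G-F\|_{\bar x}$.*

(i) *If $F\in\mathcal{QS}^w_{\bar x}$, $0\in\operatorname{cl}(\partial_CF(\bar x))$ and $\rho<d_1:=d(0,\operatorname{bd}(\partial_CF(\bar x)))$, then $\bar x$ is isolated in $S(G,\bar x,C)$ and*
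$$\tau(G,\bar x,C)\le\frac1{d_1-\rho}.$$
*This part also holds when $C$ has empty interior.*

(ii) *If $G\in\mathcal{QS}^w_{\bar x}$ and $\rho<d_2:=d(0,\partial_CF(\bar x))$, then*
$$\tau(G,\bar x,C)\le\frac1{\gamma_C(d_2-\rho)}.$$

*Proof.* (i) For $0\le m<d_1$, the connected set $mB_{X^*}$ meets $\operatorname{cl}(\partial_CF)$ and misses $\operatorname{bd}(\partial_CF)$, so it lies in $\operatorname{cl}(\partial_CF)$. The implication (d)⇒(a) of Proposition 3.1 gives $\lambda(F)\ge d_1$. Now apply (3.3) and Proposition 3.2(i). None of these steps uses $\operatorname{int}(C)\ne\emptyset$.

(ii) Let $0<k<\gamma_C(d_2-\rho)$. By Proposition 3.2(ii), it suffices to show that $\lambda(G)<-k$. Suppose not. Lemma 2.2(b), with $p=k\|\cdot\|$ and $q=\Delta$, gives $x^*\in D_e^*G(y^*)$ with $\|x^*\|\le k$ and $y^*\le\Delta$. By Lemma 2.1(iii), $\|y^*\|\ge\gamma_C$ and $e^*:=y^*/\|y^*\|\in\mathcal I_{C^+}$. By (3.2),
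$$-\frac{k}{\gamma_C}\|x\|\le\langle e^*,G(x)\rangle+o(\|x\|)\le\langle e^*,F(x)\rangle+\rho\|x\|+o(\|x\|).$$
Apply Lemma 2.2(b) to $F$, with $p=(k/\gamma_C+\rho)\|\cdot\|$ and $q=e^*$. It yields an element of $D_e^*F(e^*)\subset\partial_CF$ of norm at most $k/\gamma_C+\rho<d_2$, contradicting the definition of $d_2$. □
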